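\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}

\title{The admissible range of geodesic covariance functions\\ on graphs and their edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderes, M\o ller and Rasmussen proved that every non-constant completely monotonic function of the geodesic distance $d$ is strictly positive definite on a 1-sum of cycles and trees. We extend this theorem to all graphs with Euclidean edges, in a form which is optimal up to a universal constant on each individual graph. The extension involves one number $\gamma(\G)$, which is computed from the distances between vertices and measures how many points can be reached from an edge point by shortest paths in both directions. The function $\exp(-\beta d)$ is strictly positive definite if $\beta>12\gamma(\G)$ and is not positive semi-definite if $0<\beta<\gamma(\G)$. The number $\gamma(\G)$ vanishes exactly on 1-sums of cycles and trees, and it can stay bounded while the vertex degrees and the growth of the network are unbounded. For commensurable edge lengths we also give an exact finite test.
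\end{abstract}

\section{Introduction}

Data on streams, streets and dendrites are indexed by the points of a network, and the distance of interest is usually the length of a shortest route. It is a delicate question which functions of this geodesic distance are covariance functions. The basic result is Theorem~1 of Anderes, M\o ller and Rasmussen \cite{AMR}. It states that a non-constant completely monotonic function is strictly positive definite on every network when composed with the resistance metric, and on 1-sums of cycles and trees when composed with the geodesic metric. On any other network the geodesic exponential model fails for \emph{some} decay rate; see \cite[Theorem~2]{AMR} and Campbell et al.\ \cite{CHLT}.

These results leave open which decay rates are admissible on a given network. Later work has mostly changed the distance \cite{Alegria,BS} or given up isotropy \cite{BSW}, and M\o ller and Rasmussen \cite[Section~7.2]{MR} ask how further geodesic models could be shown to be valid. On a finite set, the matrix $\exp(-\beta d)$ is diagonally dominant for large $\beta$, and its positivity has been studied in \cite{Leinster,Obata,Tanaka}. Diagonal dominance, however, is lost when the sampling becomes dense or the vertex degrees become large.

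In this paper we determine the admissible rates on every network to within a factor of $12$. On a cycle, each point has one antipode. On a general network a point may have many, and they cause a simple local obstruction to positive definiteness. We show that, up to this factor, there is no other obstruction.

\subsection{Graphs with Euclidean edges and antipodes}

As in \cite{AMR}, a \emph{graph with Euclidean edges} $\G$ is a finite simple connected graph $(\V,\E)$ in which each edge $e$ is identified with an open interval of length $\ell(e)>0$ and is a shortest path between its endpoints. The points of $\G$ are the vertices and the edge points. We write $d$ for the geodesic metric, denoted $d_{G,\G}$ in \cite{AMR}. Splitting an edge at a point, which then becomes a vertex, does not change $d$. A finite connected network with loops or parallel edges takes this form after each edge is split into three equal parts.

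\begin{defn}\label{def}
Let $x$ be an edge point. A point $y\ne x$ is an \emph{antipode} of $x$ if there are shortest paths from $x$ to $y$ which leave $x$ in opposite directions. Let $\A(x)$ be the set of antipodes of $x$, and call $x$ \emph{regular} if $\A(x)$ contains no vertex. The \emph{antipodal rate} $\gamma(\G)$ is the smallest $\gamma\ge0$ such that
\begin{equation}\label{gamma}
\sum_{y\in\A(x)}e^{-2\gamma d(x,y)}\le1\qquad\text{for all regular }x.
\end{equation}
\end{defn}

Section~\ref{s:ant} shows that \eqref{gamma} consists of finitely many inequalities, which can be read off from the distances between vertices. Antipodality is a continuum version of the relation between edges introduced by Djokovi\'c \cite{Dj} and Winkler \cite{Wi}. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\textit{Graph}&\textit{Antipodes of an extremal point}&$\gamma(\G)$\\\hline
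1-sum of cycles and trees&at most one&$0$\\
$n\ge3$ parallel paths of length $\ell$&$n-1$ at distance $\ell$&$\log(n-1)/(2\ell)$\\
Complete graph, $n\ge3$ vertices&$n-2$ at distance $3\ell/2$&$\log(n-2)/(3\ell)$\\
Rectangular grid of squares&at most two at each of $2\ell,3\ell,\dots$&$\le(\log2)/(2\ell)$\\
Wheel with $n\ge6$ spokes&two at $3\ell/2$ and two at $2\ell$&$\approx0.40/\ell$\\\hline
\end{tabular}
\caption{Antipodal rates. In the last three rows all edges have length $\ell$.}\label{tab}
\end{table}

\subsection{Summary of main results}

By Bernstein's theorem, the completely monotonic functions on $[0,\infty)$ are those of the form
\begin{equation}\label{bern}
C(t)=\int_{[0,\infty)}e^{-\sigma t}\,\mathrm d\mu(\sigma)
\end{equation}
with $\mu$ a finite positive measure. Our main result is the following.

\begin{thm}\label{main}
Let $\G$ be any graph with Euclidean edges and let $\gamma=\gamma(\G)$.
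\begin{enumerate}
\item[(i)] If $C$ is non-constant and completely monotonic with $\mu((0,12\gamma])=0$, then $C(d(u,v))$ is strictly positive definite over $\G\times\G$. In particular this holds for $C(t)=e^{-\beta t}$ with $\beta>12\gamma$.
\item[(ii)] If $0<\beta<\gamma$, then $e^{-\beta d(u,v)}$ is not positive semi-definite over $\G\times\G$.
\item[(iii)] Let $C:[0,\infty)\to\mathbb R$ be continuous. If $C(d(u,v))$ is positive semi-definite on every graph obtained from $\G$ by attaching pendant edges at finitely many points, then $C$ is completely monotonic and $\mu((0,\gamma))=0$.
\end{enumerate}
\end{thm}

We have $\gamma=0$ exactly when $\G$ is a sequential 1-sum of cycles and trees (Proposition~\ref{p:zero}). The condition on $\mu$ in (i) is then empty, so (i) contains Theorem~1(ii) of \cite{AMR}. On all other graphs, (ii) makes Theorem~2 of \cite{AMR} quantitative. Pendant edges do not change $\gamma$, so (iii) is a converse of (i) up to the factor $12$.

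Part (i) covers the Mat\'ern class with smoothness $0<\alpha\le\frac12$ and inverse range $\beta>12\gamma$. Indeed, $\alpha=\frac12$ is the exponential, and for $\alpha<\frac12$ the function $t^\alpha K_\alpha(t)$ is proportional to $\int_1^\infty e^{-\sigma t}(\sigma^2-1)^{-\alpha-1/2}\,\mathrm d\sigma$. The other classes in Table~1 of \cite{AMR} become valid after multiplication by $e^{-\beta t}$ with $\beta>12\gamma$.

As the constant is universal, Theorem~\ref{main} also identifies the classes of networks which admit a common model.

\begin{corollary}\label{cor}
For a non-empty class of graphs with Euclidean edges, there is a $\beta>0$ such that $e^{-\beta d}$ is a covariance function on every member if and only if $\gamma(\G)$ is bounded over the class. If the class is closed under attaching pendant edges, this is also equivalent to the existence of a non-constant continuous $C$ such that $C(d)$ is a covariance function on every member.
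\end{corollary}

Boundedness of $\gamma$ imposes no bound on the degrees or on the size of balls. The wheels in Table~\ref{tab} are an example. The outerplanar graphs with edges of length at least $\ell$ are another, since they all have $\gamma\le0.55/\ell$ (Proposition~\ref{p:outer}).

Theorem~\ref{main}(ii) is a special case of a restriction which applies to general radial profiles on a fixed graph.

\begin{thm}\label{nec}
Let $C$ be non-increasing and differentiable on $[0,\infty)$. If $C(d(u,v))$ is positive semi-definite over $\G\times\G$, then for every regular $x$,
\[
\sum_{y\in\A(x)}C'(d(x,y))^2\le C'(0)^2 .
\]
\end{thm}

Finally, if the edge lengths are commensurable, we can split the edges so that $\G$ is bipartite and all edges have the same length. Every edge point is then regular. For $e,f\in\E$, put $A_\beta(e,f)=e^{-\beta d(x,y)}$ if $x\in e$ has an antipode $y\in f$, and $A_\beta(e,f)=0$ otherwise. This matrix is symmetric and does not depend on the choice of $x$.

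\begin{thm}\label{exact}
Let $\G$ be bipartite with all edges of length $\ell$, and let $\beta>0$. Then $e^{-\beta d}$ is positive semi-definite over $\G\times\G$ if and only if it is so over $\V\times\V$ and $A_\beta$ has spectral radius at most $1$.
\end{thm}

For a rectangular grid of squares, put $r=e^{-\beta\ell}$. The vertex matrix is a Kronecker product of two positive definite matrices $(r^{|i-j|})$. The matrix $A_\beta$ consists of blocks with zero diagonal and off-diagonal entries $r^{|i-j|+1}$, whose spectral radii increase to $2r^2/(1-r)$ as the grid grows. Thus the exponential model is valid on all such grids if and only if $\beta\ell\ge\log2$. By Table~\ref{tab}, the constant $12$ in Theorem~\ref{main} cannot be replaced by a number below $2$. We do not know its best value.

\subsection{Outline of the paper}

Section~\ref{s:ant} collects elementary properties of antipodes, with proofs in the Appendix. Section~\ref{s:null} contains the main step, which is that no non-zero finite combination of the functions $e^{-\beta d(\cdot,y)}$ vanishes identically when $\beta>12\gamma$. Section~\ref{s:cov} deduces Theorems~\ref{main}(i) and~\ref{exact}, and Section~\ref{s:res} proves the restrictions.

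\section{Antipodes and the geodesic metric on $\G$}\label{s:ant}

\subsection{Notation and terminology}

The edge with endpoints $u,v$ is written $uv$. For vertices $z,y,y'$, write $y\le_zy'$ if $d(z,y')=d(z,y)+d(y,y')$. This is a partial order on $\V$, and
\begin{equation}\label{between}
g\le_zy\le_zy'\quad\Longleftrightarrow\quad g\le_zy'\ \text{ and }\ y\le_gy',
\end{equation}
since both sides say that $d(z,y')=d(z,g)+d(g,y)+d(y,y')$. A \emph{$z$-predecessor} of $y$ is a neighbour $b$ of $y$ with $b\le_zy$. A set $U\subset\V$ is \emph{$z$-increasing} if $y\in U$ and $y\le_zy'$ imply $y'\in U$. The \emph{shadow} of $g$ seen from $z$ is the $z$-increasing set
\[
S(z,g)=\{y\in\V:g\le_zy\}.
\]
If $x$ lies on the edge $pg$ at a sufficiently small distance $s>0$ from $p$, then for all $y\in\V$,
\begin{equation}\label{near}
d(x,y)=\begin{cases}d(p,y)-s&\text{if }y\in S(p,g),\\ d(p,y)+s&\text{otherwise.}\end{cases}
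\end{equation}
Let $\omega$ be the length of a shortest cycle of $\G$, with $\omega=1$ if $\G$ is a tree.

\subsection{Properties of the antipodal rate}

All shortest paths from a regular point $x\in uu'$ to a given vertex $v$ leave $x$ in the same direction. We say that $v$ is \emph{reached through} $u$ or $u'$ accordingly. For $e=uu'$ put
\[
\delta_e(v)=\tfrac12\{\ell(e)+d(u',v)-d(u,v)\},\qquad v\in\V .
\]

\begin{prop}\label{p:basic}
Let $x\in e=uu'$ have distance $s$ from $u$.
\begin{enumerate}
\item[(a)] The point $x$ is regular if and only if $s\notin\delta_e(\V)$. In that case $v$ is reached through $u$ if $s<\delta_e(v)$, and through $u'$ otherwise.
\item[(b)] Let $x$ be regular. An edge $f=vv'$ contains an antipode of $x$ if and only if $f\neq e$ and $v,v'$ are reached in different directions. This antipode $y$ is unique and moves at unit speed with $x$. If $v$ is reached through $u$, then
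\begin{equation}\label{loop}
2d(x,y)=\ell(e)+\ell(f)+d(u,v)+d(u',v').
\end{equation}
\end{enumerate}
\end{prop}

So the regular points form finitely many open intervals, and the sum in \eqref{gamma} is constant on each. It follows that $\gamma(\G)$ is well defined and that it is unchanged by splitting edges.

\begin{prop}\label{p:zero}
We have $\gamma(\G)=0$ if and only if $\G$ is a sequential 1-sum of cycles and trees.
\end{prop}

\begin{prop}\label{p:outer}
If $\G$ is outerplanar and every edge has length at least $\ell$, then $\gamma(\G)\le0.55/\ell$.
\end{prop}

An arbitrary perturbation of the edge lengths may break ties between shortest paths and so create new antipodes. The next result provides perturbations which do not.

\begin{prop}\label{p:rat}
For $0<\epsilon<1$ there are rational lengths $\ell'(e)$ with $|\ell'(e)/\ell(e)-1|\le\epsilon$ which define a graph with Euclidean edges $\G'$ satisfying $\gamma(\G')\le\gamma(\G)/(1-\epsilon)$.
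\end{prop}

\section{Linear independence of the exponential kernels}\label{s:null}

Throughout this section $\gamma=\gamma(\G)$. We split a sum over an increasing set into sums over parts of shadows, and then view each part from a new base point. This recursion is modelled on Anick's chains for monomial algebras \cite{Anick}; Asao and Wakatsuki \cite{AW} use a related resolution for spaces with unique shortest paths. Here we need to bound the recursion in terms of antipodes alone, uniformly under splitting of edges and in the presence of ties.

\subsection{The boundary of a shadow}

\begin{prop}\label{p:shadow}
Let $z\ne g$ be vertices and let $p$ be a $z$-predecessor of $g$. Let $\partial$ be the set of edges other than $pg$ which have exactly one endpoint in $S(z,g)$. For $f=ab\in\partial$ put
\[
L(f)=d(z,a)+\ell(f)+d(z,b),\qquad m(f)=e^{-\gamma L(f)}.
\]
Then $L(f)\ge\omega$ for all $f\in\partial$, and
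\begin{equation}\label{shadow}
\sum_{f\in\partial}m(f)^2\le1,\qquad m(f)+m(f')\le1\quad\text{for distinct }f,f'\in\partial .
\end{equation}
\end{prop}

\begin{proof}
Write $S=S(z,g)$. Fix a shortest path $P$ with vertices $z=v_0,\dots,v_{n-1}=p$, $v_n=g$. The only edge of $P$ with an endpoint in $S$ is $pg$, so no edge of $P$ belongs to $\partial$. For $y\in\V$ let $\iota(y)=\max\{i:v_i\le_zy\}$. Then $\iota$ is non-decreasing for $\le_z$, and $\iota(y)=n$ exactly when $y\in S$.

Let $f=ab\in\partial$ with $a\in S$. Define the \emph{class} of $f$ to be $i=\iota(b)<n$. Let $W_f$ be the closed walk which follows $P$ to $g$, a shortest path to $a$, the edge $f$, a shortest path from $b$ to $v_i$, and $P$ back to $z$. Its length is $L(f)$. The part from $g$ to $a$ has all its vertices in $S$, and the part from $b$ to $z$ has none in $S$. Hence $W_f$ traverses $f$ exactly once. It therefore contains a cycle, and $L(f)\ge\omega$. Note also that any two points $x,y$ of $W_f$ satisfy $2d(x,y)\le L(f)$.

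We first bound the sum over one class $i$. Choose a regular point $x\in v_iv_{i+1}$ so close to $v_i$ that \eqref{near} holds. The vertices reached through $v_{i+1}$ are then those of $S(v_i,v_{i+1})$. Let $f=ab$ have class $i$. By \eqref{between}, $a\in S(v_i,v_{i+1})$. Also $b\notin S(v_i,v_{i+1})$, since otherwise \eqref{between} would give $\iota(b)>i$. By Proposition~\ref{p:basic}, $f$ contains an antipode of $x$. Both points lie on $W_f$, so \eqref{gamma} gives
\begin{equation}\label{class1}
\sum_{f\text{ of class }i}m(f)\le1 .
\end{equation}

Next we compare different classes. Fix a regular point $x\in pg$. In each non-empty class $i$ choose $f_i=ab$ with the largest value of $m$. Consider the part of $W_{f_i}$ which runs from $a$ through $b$ to $v_i$. All its vertices except $a$ have $\iota=i$, and it does not use the edge $pg$. Seen from $x$, the vertex $a$ is reached through $g$ and $v_i$ is reached through $p$. So some edge of this part contains an antipode $y_i$ of $x$, and $2d(x,y_i)\le L(f_i)$. The smaller value of $\iota$ at the endpoints of that edge is $i$. Hence the points $y_i$ are distinct, and \eqref{gamma} gives
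\begin{equation}\label{class2}
\sum_im(f_i)\le1 .
\end{equation}
By \eqref{class1}, the sum of $m(f)^2$ over class $i$ is at most $m(f_i)$, so \eqref{class2} proves the first inequality in \eqref{shadow}. The second follows from \eqref{class1} if $f,f'$ have the same class, and from \eqref{class2} otherwise.
\end{proof}

\subsection{The recursion}

\begin{thm}\label{null}
Let $\beta>12\gamma$ and let $w:\G\to\mathbb R$ have finite support. If
\begin{equation}\label{zero}
\sum_yw(y)e^{-\beta d(x,y)}=0\qquad\text{for all }x\in\G,
\end{equation}
then $w=0$.
\end{thm}

\begin{proof}
Choose $\eta>0$ so small that
\[
\theta:=\exp\{\beta\eta/2-(\beta/4-3\gamma)\omega\}<1 .
\]
Split edges so that $w$ is supported on $\V$ and every edge has length at most $\eta$. This changes neither $\gamma$ nor $\omega$. For a vertex $z$ and a $z$-increasing set $U$ with $z\notin U$, define
\[
\Phi(z,U)=\sum_{y\in U}w(y)e^{-\beta d(z,y)},\qquad N(z,U)=\sum_ge^{-\beta d(z,g)/2},
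\]
where $g$ runs over the minimal elements of $U$ for $\le_z$. There are finitely many pairs $(z,U)$. So there is a smallest $M\ge0$ with $|\Phi(z,U)|\le M\,N(z,U)$ for all of them. We shall prove that $M\le\theta M$. Then $M=0$, and \eqref{zero} at $x=z$ gives $w(z)=-\Phi(z,\V\setminus\{z\})=0$ for every vertex $z$.

\medskip\noindent\emph{Step 1: changing the base point.}
Let $pg$ be an edge. By \eqref{near}, the left side of \eqref{zero} near $p$ on this edge is a linear combination of $e^{\beta s}$ and $e^{-\beta s}$. Both coefficients must vanish, and in particular
\begin{equation}\label{half}
\Phi(p,S(p,g))=0 .
\end{equation}

Fix $(z,U)$ with $U$ non-empty. List the minimal elements of $U$ as $g_1,\dots,g_n$ with $d(z,g_1)\le\dots\le d(z,g_n)$, and choose a $z$-predecessor $p_k$ of each $g_k$. Put
\[
S_k=S(z,g_k),\qquad Y_k=S_k\setminus\bigcup_{j<k}S_j,\qquad U_k=S(p_k,g_k)\setminus Y_k .
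\]
The sets $Y_k$ partition $U$. By minimality, $g_j\notin S_k$ for $j\ne k$, and so $g_k\in Y_k$. By \eqref{between}, each $y\in S_k$ lies in $S(p_k,g_k)$ and satisfies $d(z,y)=d(z,p_k)+d(p_k,y)$.

The set $U_k$ does not contain $p_k$, and it is $p_k$-increasing. To see this, let $y\in U_k$ and $y\le_{p_k}y'$. Then $y'\in S(p_k,g_k)$, and $y\le_{g_k}y'$ by \eqref{between}. If $y'$ were in $Y_k$, then \eqref{between} would give $g_k\le_zy\le_zy'$. This forces $y\in Y_k$, which is a contradiction.

By \eqref{half}, the sum of $w(y)e^{-\beta d(p_k,y)}$ over $Y_k$ equals $-\Phi(p_k,U_k)$. Therefore
\[
\Phi(z,U)=-\sum_ke^{-\beta d(z,p_k)}\Phi(p_k,U_k),
\]
and it suffices to prove that
\begin{equation}\label{goal}
\sum_ke^{-\beta d(z,p_k)}N(p_k,U_k)\le\theta\,N(z,U).
\end{equation}

\medskip\noindent\emph{Step 2: assigning terms to boundary edges.}
The left side of \eqref{goal} has one term for each pair $(k,y)$, where $y$ is minimal in $U_k$ for $\le_{p_k}$. For such a pair, $y\ne g_k$. Let $a$ be the vertex just before $y$ on a shortest path from $g_k$ to $y$. Then $g_k\le_{p_k}a\le_{p_k}y$, so $a\in Y_k$ by the minimality of $y$. Put
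\[
D=d(z,g_k)+d(g_k,y)=d(z,a)+\ell(ay).
\]
The term of $(k,y)$ is
\begin{equation}\label{term}
e^{-\beta d(z,p_k)-\beta d(p_k,y)/2}=e^{-\beta\{d(z,p_k)+D\}/2}\le e^{\beta\eta/2}\,e^{-\beta d(z,g_k)/2}\,e^{-\beta D/2}.
\end{equation}
Let $\partial_j$ be the edge set of Proposition~\ref{p:shadow} for $(z,g_j,p_j)$. The functions $L$ and $m$ do not depend on $j$. We assign $(k,y)$ to a pair $(j,f)$ with $j\le k$, $f\in\partial_j$ and $L(f)\le2D$, according to three cases.

\begin{enumerate}
\item[(A)] \emph{$y\notin S_k$.} Take $j=k$ and $f=ay$. Neither endpoint is $p_k$, so $f\in\partial_k$. Moreover $L(f)=D+d(z,y)\le2D$.

\item[(B)] \emph{$y\in S_k$, and $y$ has a $z$-predecessor $b\notin S_k$.} Take $j=k$ and $f=yb$. Since $y\neq g_k$, we have $f\in\partial_k$. Moreover $L(f)=2d(z,y)=2D$.

\item[(C)] \emph{$y\in S_k$, and all $z$-predecessors of $y$ lie in $S_k$.} Since $y\notin Y_k$, there is a $j<k$ with $y\in S_j$. Take this $j$ and $f=ay$. We have $a\notin S_j$ because $a\in Y_k$, and $y\ne g_j$ because $y\in S_k$. So $f\in\partial_j$, and $L(f)=2D$.
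\end{enumerate}

In case (C) we claim that $m(f)\le\frac12$. As $y\in S_j\setminus\{g_j\}$, it has a $z$-predecessor $b\in S_j$, and $b\in S_k$ by assumption. A shortest path from $g_k$ to $b$ stays in $S_k$, starts outside $S_j$ and ends in $S_j$. Let $f'$ be an edge by which it enters $S_j$, and let $c$ be the endpoint of $f'$ in $S_j$. Then $c\ne g_j$ because $c\in S_k$, so $f'\in\partial_j$. Also
\[
L(f')=2d(z,c)\le2d(z,b)<2D=L(f).
\]
Thus $f'\neq f$ and $m(f')\ge m(f)$, and the claim follows from \eqref{shadow}.

\medskip\noindent\emph{Step 3: summation.}
Fix $(j,f)$, where $f$ has endpoints $v\in S_j$ and $v'\notin S_j$. Let $n_{j,f}$ be the number of pairs assigned to it.
\begin{itemize}
\item Case (A) can only contribute the pair $(j,v')$, and only if $v\in Y_j$.
\item Case (B) can only contribute the pair $(j,v)$, and only if $v\notin Y_j$.
\item Case (C) can only contribute the pair $(k,v)$, where $k$ is determined by $v'\in Y_k$.
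\end{itemize}
Hence $n_{j,f}\le2$, and $n_{j,f}=2$ implies $m(f)\le\frac12$. In every case $n_{j,f}\,m(f)^3\le m(f)^2$. Since $L(f)\ge\omega$, we also have
\[
e^{-\beta L(f)/4}\le m(f)^3e^{-(\beta/4-3\gamma)\omega}.
\]
Now use $d(z,g_j)\le d(z,g_k)$ and $L(f)\le2D$ in \eqref{term}. The left side of \eqref{goal} is at most
\[
e^{\beta\eta/2}\sum_je^{-\beta d(z,g_j)/2}\sum_{f\in\partial_j}n_{j,f}\,e^{-\beta L(f)/4}
\le\theta\sum_je^{-\beta d(z,g_j)/2}\sum_{f\in\partial_j}m(f)^2 .
\]
By \eqref{shadow} this is at most $\theta N(z,U)$, which proves \eqref{goal}.
\end{proof}

\section{Isotropic covariance functions for the geodesic metric}\label{s:cov}

Suppose that $\G$ is bipartite with all edges of length $\ell$. The distances from a vertex $y$ to the two endpoints of an edge then differ by exactly $\ell$. Consequently:
\begin{equation}\label{affine}
\text{for }y\in\V,\text{ the function }d(\cdot,y)\text{ is affine with slope }\pm1\text{ on each edge.}
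\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
First assume that the edge lengths are rational. Split the edges into even numbers of pieces of a common length, so that \eqref{affine} holds. Let $\beta>12\gamma$, and let $w$ be a null vector of the matrix $(e^{-\beta d(u,v)})_{u,v\in\V}$. On each edge, the left side of \eqref{zero} is a linear combination of $e^{\beta s}$ and $e^{-\beta s}$ which vanishes at both ends. So \eqref{zero} holds, and $w=0$ by Theorem~\ref{null}. The matrix is therefore non-singular for all $\beta>12\gamma$. It is symmetric, continuous in $\beta$, and tends to the identity as $\beta\to\infty$. Hence it is positive definite for all $\beta>12\gamma$.

Now let $\G$ be arbitrary and $\beta>12\gamma$. Given finitely many points, make them vertices by splitting edges. For small $\epsilon$, the graph $\G'$ of Proposition~\ref{p:rat} has $\beta>12\gamma(\G')$, so its vertex matrix is positive definite. Letting $\epsilon\to0$ shows that $e^{-\beta d}$ is positive semi-definite over $\G\times\G$. If its quadratic form vanishes at a finitely supported $w$, then the Cauchy--Schwarz inequality gives \eqref{zero}, and $w=0$ by Theorem~\ref{null}. So $e^{-\beta d}$ is strictly positive definite.

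Finally, for $C$ as in the theorem, $\mu$ is concentrated on $\{0\}\cup(12\gamma,\infty)$ and gives positive mass to $(12\gamma,\infty)$. The result follows from \eqref{bern}.
\end{proof}

The next proof separates a field into interpolated vertex values and bridges on the edges, as in the construction of the resistance metric in \cite{AMR}. Here the bridges on antipodal edges are negatively correlated.

\begin{proof}[Proof of Theorem~\ref{exact}]
Let $\langle\cdot,\cdot\rangle$ be the bilinear form defined by $e^{-\beta d}$ on finitely supported functions, and let $1_x$ be the indicator of $x$. Orient each edge. For $x\in e=uu'$ at distance $s$ from $u$, put
\[
\nu_x=1_x-\frac{\sinh\beta(\ell-s)}{\sinh\beta\ell}\,1_u-\frac{\sinh\beta s}{\sinh\beta\ell}\,1_{u'} .
\]
Summation against $\nu_x$ annihilates $e^{\pm\beta s}$ on $e$. By \eqref{affine}, $\langle\nu_x,1_v\rangle=0$ for all $v\in\V$. The $\nu_x$ and $1_v$ together span the finitely supported functions. So it remains to decide when the kernel $\langle\nu_x,\nu_y\rangle=\langle\nu_x,1_y\rangle$ is positive semi-definite.

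Let $y\in f$ have coordinate $t$. If $f=e$, the kernel is $2\beta$ times the Dirichlet Green function of $\beta^2-\mathrm d^2/\mathrm ds^2$ on $[0,\ell]$, namely
\[
b(s,t)=\sum_{n\ge1}c_n\sin(n\pi s/\ell)\sin(n\pi t/\ell),\qquad c_n=\frac{4\beta/\ell}{\beta^2+(n\pi/\ell)^2}>0 .
\]
If $f\ne e$ and $A_\beta(e,f)=0$, both endpoints of $f$ are reached from $e$ in the same direction. Then $d(\cdot,y)$ is affine on $e$ with slope $\pm1$, and the kernel is zero.

If $A_\beta(e,f)>0$, label $f=vv'$ so that $v$ is reached through $u$. Then $d(u',v)=d(u,v)+\ell$ and $d(u,v')=d(u',v')+\ell$, so the triangle inequality gives $d(u,v)=d(u',v')$. Hence
\[
e^{-\beta d(x,y)}=A_\beta(e,f)\,e^{\beta|s-t^*|},
\]
where $t^*$ is $t$ or $\ell-t$, depending on the orientations of $e$ and $f$. Since $e^{\beta|r|}=2\cosh\beta r-e^{-\beta|r|}$, the kernel equals $-A_\beta(e,f)\,b(s,t^*)$.

Reflection multiplies the $n$th sine by $(-1)^{n+1}$. Thus the kernel is
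\[
\sum_{n\ge1}c_n\,(I-A^{(n)})(e,f)\,\sin(n\pi s/\ell)\sin(n\pi t/\ell),
\]
where $A^{(n)}=A_\beta$ for odd $n$, while for even $n$ it is a symmetric matrix differing from $A_\beta$ only in signs. This continuous kernel is positive semi-definite exactly when every $I-A^{(n)}$ is. As $A_\beta$ has non-negative entries, that holds exactly when its spectral radius is at most $1$.
\end{proof}

\section{Restrictions on the radial profile}\label{s:res}

Configurations concentrated near a point and two of its antipodes were used in \cite{CHLT} to disprove negative type. We use all the antipodes at once.

\begin{proof}[Proof of Theorem~\ref{nec}]
Let $x_0=x$ and $\A(x)=\{x_1,\dots,x_n\}$. By Proposition~\ref{p:basic}, we may move $x$ slightly, without changing the distances $d(x,x_i)$, so that all the $x_i$ are regular. They lie on distinct edges. Write $x_i+s$ for the point at signed distance $s$ from $x_i$ on its edge.

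Let $i\ne j$ and $x_j\in f=vv'$. The distance from $x_i+s$ to $x_j+t$ is the smaller of the distances through $v$ and through $v'$. As $x_i$ is regular, for small $s,t$ these two are affine functions of $(s,t)$. Their slopes are $\pm1$, and their slopes in $t$ are opposite. If $x_j\in\A(x_i)$, they agree at $(0,0)$ and have opposite slopes in $s$, so
\[
d(x_i+s,x_j+t)=d(x_i,x_j)-|s\pm t| .
\]
Otherwise $d(x_i+s,x_j+t)$ is locally of the form $\pm s+\psi(t)$. For $i=j$ the distance is $|s-t|$.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $C(d)$, and put $\nu_i=2\cdot1_{x_i}-1_{x_i+\epsilon}-1_{x_i-\epsilon}$. A first order expansion of $C$ gives
\[
\lim_{\epsilon\downarrow0}\frac{\langle\nu_i,\nu_j\rangle}{4\epsilon}=
\begin{cases}-C'(0)&\text{if }i=j,\\ C'(d(x_i,x_j))&\text{if }x_j\in\A(x_i),\\0&\text{otherwise.}\end{cases}
\]
This matrix is positive semi-definite and has non-positive off-diagonal entries. Put $a_i=-C'(d(x,x_i))\ge0$ and $T=\sum_{i=1}^na_i^2$. Evaluate the quadratic form at $(\tau,a_1,\dots,a_n)$ and discard the non-positive terms with distinct $i,j\ge1$. We get $a_0\tau^2-2T\tau+a_0T\ge0$ for all real $\tau$. Hence $T\le a_0^2$.
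\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
For $C(t)=e^{-\beta t}$, Theorem~\ref{nec} says that \eqref{gamma} holds with $\beta$ in place of $\gamma$. This proves (ii).

For (iii) we average over many branches. Compare Haagerup and Knudby \cite{HK}, who relate radial kernels on trees of infinite degree to moment sequences. Take distinct $x_1,\dots,x_k\in\G$, numbers $t_1,\dots,t_r\ge0$, and real coefficients $w_i$ and $a_j$. Attach $N$ long pendant edges at each $x_i$. On each of them, put weight $w_ia_j/N$ at distance $t_j$ from $x_i$. Pairs of points on the same pendant edge contribute $O(1/N)$ to the quadratic form. Letting $N\to\infty$ gives
\begin{equation}\label{avg}
\sum_{i,i',j,j'}w_iw_{i'}a_ja_{j'}\,C\big(d(x_i,x_{i'})+t_j+t_{j'}\big)\ge0 .
\end{equation}
With $k=1$, this shows that $C(s+t)$ is positive semi-definite over $s,t\ge0$. Also $|C|\le C(0)$. A bounded continuous function for which $C(s+t)$ is positive semi-definite has the form \eqref{bern}; see \cite[Section~4.4]{BCR}.

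Now take the $t_j$ to be integers, and put $Q(\sigma)=\sum_{i,i'}w_iw_{i'}e^{-\sigma d(x_i,x_{i'})}$. Then \eqref{avg} says that $\int q(e^{-\sigma})^2Q(\sigma)\,\mathrm d\mu(\sigma)\ge0$ for every real polynomial $q$. By Weierstrass' theorem, $q(e^{-\sigma})$ may be replaced by any continuous function with compact support in $[0,\infty)$. So $Q\ge0$ on the support of $\mu$. Thus $e^{-\sigma d}$ is positive semi-definite over $\G\times\G$ for every $\sigma$ in that support, and (ii) gives $\mu((0,\gamma))=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\gamma(\G)$ is bounded over the class, apply Theorem~\ref{main}(i). If it is unbounded, (ii) excludes every $\beta>0$. For a class closed under attaching pendant edges, (iii) then gives $\mu((0,\infty))=0$, so $C$ is constant.
\end{proof}

\appendix
\section{Proofs for Section~\ref{s:ant}}

\begin{proof}[Proof of Proposition~\ref{p:basic}]
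The routes from $x$ to $v$ through $u$ and through $u'$ have lengths $s+d(u,v)$ and $\ell(e)-s+d(u',v)$. Comparing them proves (a).

Since $e$ is a shortest path between its endpoints, it contains no antipode of $x$. If $y\in f=vv'\ne e$ has distance $t$ from $v$, then
\[
d(x,y)=\min\{d(x,v)+t,\ d(x,v')+\ell(f)-t\}.
\]
So $y$ is an antipode exactly when the two terms are equal and $v,v'$ are reached in different directions. If the directions differ, then neither of $v,v'$ lies on a shortest path from $x$ to the other. Thus $|d(x,v)-d(x,v')|<\ell(f)$, and the two terms are equal for exactly one $t\in(0,\ell(f))$. Adding the two terms gives \eqref{loop}. Equating them shows that $t$ moves at unit speed with $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
We have $\gamma=0$ exactly when every regular point has at most one antipode. Let $y$ be an antipode of a regular point $x$. The two shortest paths in Definition~\ref{def} share no vertex, as such a vertex would be an antipode. They therefore form a cycle, on which $y$ is opposite to $x$. In a sequential 1-sum of cycles and trees each edge lies on at most one cycle, so $\gamma=0$.

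Any other graph has a block which is neither an edge nor a cycle. Let $Z$ be a shortest cycle in this block. Distances between points of $Z$ are attained along $Z$, since a shortcut would create a shorter cycle in the block. By 2-connectivity there is a path $P$ which joins two distinct vertices of $Z$ and is otherwise disjoint from $Z$. Let $P'$ be a shorter arc of $Z$ between these vertices, and let $x\in P'$ be regular. The point of $Z$ opposite to $x$ is an antipode, and it lies outside the cycle $P\cup P'$. Along that cycle the direction in which vertices are reached must change on some edge not containing $x$. By Proposition~\ref{p:basic}(b), $x$ has a second antipode. So $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:outer}]
Place the vertices on a circle so that the edges are non-crossing chords. Let $x\in uu'$ be regular. Let $W$ and $W'$ be the sets of vertices reached through $u$ and through $u'$. Each induces a connected subgraph, so they occupy complementary arcs. The edges between them are therefore linearly ordered. Call them $v_jv_j'$, with $v_j\in W$, where $j$ runs over consecutive integers and $v_0v_0'=uu'$.

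For $j>0$, a shortest path from $u$ to $v_j$ stays in $W$ and crosses no chord. It therefore visits all of $v_0,\dots,v_j$, and the same holds in $W'$. Consecutive chords differ in at least one endpoint, so $d(u,v_j)+d(u',v_j')\ge j\ell$. The case $j<0$ is symmetric. By \eqref{loop}, the sum in \eqref{gamma} is at most $2r^3/(1-r)$ with $r=e^{-\gamma\ell}$. This is less than $1$ for $\gamma\ell=0.55$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rat}]
Let $F\subset\mathbb R^{\E}$ be the subspace cut out by all rational linear forms which vanish at $(\ell(e))_{e\in\E}$. Rational vectors are dense in $F$. Given finitely many rational linear forms, every $\ell'\in F$ close enough to $\ell$ gives each of them the same sign as $\ell$ does, zero included.

Apply this first to the differences between lengths of paths joining vertices. The same paths are then shortest for $\ell'$ as for $\ell$. So $\G'$ is a graph with Euclidean edges, and each $\delta_e(v)$ is given by the same rational linear form in both graphs. Apply it next to the differences $\delta_e(v)-\delta_e(v')$. By Proposition~\ref{p:basic}, the intervals of regular points in $\G$ and $\G'$ correspond to each other, and corresponding intervals have their antipodes on the same edges. By \eqref{loop}, the distances to these antipodes in $\G'$ are at least $1-\epsilon$ times those in $\G$. The bound on $\gamma(\G')$ follows from \eqref{gamma}.
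\end{proof}

\end{document}
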